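# Almost-Global Path Following on $\mathsf{SO}(3)$ Regardless of Knot Type

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how close a smooth static torque feedback can come to following a closed attitude path globally. For the fully actuated rigid body and any smooth embedded closed curve on $\mathsf{SO}(3)$, we extend the local tangential–transverse decoupling law to the whole state space. If the curve is not contractible, the states that fail to approach it form the codimension-two stable manifold of a single hyperbolic periodic orbit. If it is contractible, two hyperbolic periodic orbits suffice. Both counts are minimal among gradient-like closed loops. Neither depends on the knot type, whereas Morse–Smale guiding vector fields need arbitrarily many undesired orbits as the knot varies. The proof rests on an extension theorem for fully actuated systems with at least three degrees of freedom. On a closed configuration manifold, this theorem also shows that every Morse–Bott function of the state whose critical components are points and circles, and which equals the kinetic energy outside a compact set, becomes a strict Lyapunov function of a smooth feedback after a diffeomorphism. The feedback laws are obtained by an existence argument.

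## I. Introduction

The topology of the rotation group limits what continuous attitude controllers can do. In particular, no attitude can be globally asymptotically stabilized [2]. The usual substitute is almost-global convergence with as few undesired motions as possible, which for a target attitude is obtained by using a Morse function as an artificial potential [3].

For path following, Akhtar [1] constructed a torque law that decouples the tangential and transverse motions near any embedded closed curve on $\mathsf{SO}(3)$. For a fiber of $\mathsf{SO}(3)\to\mathbb S^2$, the coordinates of [1] cover all attitudes except one circle. For a general curve, the law is available only in a tube. We ask whether it extends globally, and whether a complicated path must have a larger exceptional set than a fiber.

Existing global designs suggest that it must. Guiding vector fields [4], [5] prescribe a velocity at each configuration, and their undesired orbits have to account for the topology of the complement of the path. The work closest to ours is that of Koditschek [3] and Kvalheim [6], who reproduce first-order dynamics in a fully actuated second-order system. Such a closed loop inherits the undesired orbits of the first-order model. Virtual coordinates [7] gain room by adding a state to the controller. Kappos [8] proposed designing global feedback dynamics from Morse functions on the state space. We show that, with full actuation and at least three degrees of freedom, a very broad class of such functions can be realized after a change of variables. The velocity then supplies the room needed to undo a knot, and no controller state is added.

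We make four contributions.

1. For $n\ge3$ degrees of freedom, we extend a feedback prescribed over a submanifold of codimension at least two, given a function that decreases locally, has no other critical points, and satisfies two compactness conditions; see Theorem 4.
2. We deduce the realization result for Morse–Bott functions stated in the abstract; see Corollary 5.
3. We solve almost-global path following for every embedded closed attitude path, with one or two undesired periodic orbits and free tangential dynamics; see Theorem 10 and Corollary 7.
4. We show that these counts are minimal for gradient-like closed loops, and that no bound independent of the path holds for Morse–Smale guiding vector fields; see Propositions 9 and 11.

## II. Geometric Preliminaries and Dynamics

All maps are smooth. We use general position and isotopy extension as in [9]. In particular, homotopic embeddings of a finite union of points and circles in a manifold of dimension at least four are related by a compactly supported ambient isotopy.

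Let $Q$ be a connected $n$-manifold without boundary, with tangent bundle $\pi:\mathsf TQ\to Q$ and states $x=(q,V)$. A vector field $X$ on $\mathsf TQ$ is *second order* if $d\pi[X(q,V)]=V$. For a fully actuated mechanical system, the closed loops of smooth static feedbacks are exactly the second-order fields. Our main example is the rigid body
$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega+\Omega\times J\Omega=\tau, \tag{1}$$
with $Q=\mathsf{SO}(3)$, $V=\dot R$ and $J=J^T\succ0$.

We write $Z(W)$ for the critical set of a function $W$. We call $W$ *elementary* if $Z(W)$ is a finite disjoint union of points and embedded circles along which the normal Hessian is nondegenerate. The *index* of a component is the index of that Hessian. The index of a hyperbolic equilibrium or periodic orbit is its number of unstable eigenvalues or Floquet multipliers.

A vector field $X$ is *gradient-like* if some proper function $W$, bounded below, satisfies $XW<0$ outside a finite union of equilibria and periodic orbits. By LaSalle's principle, every solution is then forward complete and converges to one of these orbits.

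We recall the local theory from [1, Prop. 2, Thm. 5, Prop. 6]. Give $\mathsf{SO}(3)$ its bi-invariant metric, and let $\mathcal C$ be an embedded closed curve with unit tangent $T$. In a tube of radius $\delta_{\rm tub}$, an attitude $R$ has a closest point $P(R)\in\mathcal C$ and a normal displacement $\nu$. Their rates of change, the second taken in the normal connection, define a linear isomorphism
$$\mathscr D_R:\ V\mapsto(\sigma T,v^\perp)\in\mathsf T_{P(R)}\mathcal C\oplus N_{P(R)}\mathcal C .$$
For gains $k_p,k_d>0$ and any tangential input $u$, a feedback over the tube yields
$$\dot\sigma=u,\qquad \nabla_t^\perp\nu=v^\perp,\qquad \nabla_t^\perp v^\perp=-k_p\nu-k_dv^\perp. \tag{2}$$
Regardless of $u$, the pair $(\nu,v^\perp)$ decays exponentially and $\mathcal E_\perp=\frac12\|v^\perp\|^2+\frac{k_p}2\|\nu\|^2$ does not increase. Hence solutions cannot leave
$$\mathcal S_\delta=\{\mathcal E_\perp<k_p\delta^2/2\},\qquad 0<\delta<\delta_{\rm tub},$$
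which is a neighborhood of $\mathsf T\mathcal C$. Our nominal tangential law is $u_0=-k_\parallel(\sigma-\sigma_{\rm ref})$, with $k_\parallel>0$ and $\sigma_{\rm ref}\neq0$. Under it, all solutions in $\mathcal S_\delta$ converge to the asymptotically stable periodic orbit
$$\Gamma=\{(q,\sigma_{\rm ref}T(q)):q\in\mathcal C\}.$$

### A. Problem Statement

An *undesired orbit* is an equilibrium or a periodic orbit other than $\Gamma$. The *failure set* $\mathcal F$ is the complement of the basin of $\Gamma$.

**Problem 1** (Optimal almost-global path following). Given $\mathcal C$, the gains and $\sigma_{\rm ref}$, find $\delta>0$ and a smooth feedback for (1) on all of $\mathsf{TSO}(3)$ such that

- **P1.1** on $\mathcal S_\delta$, the closed loop is (2) with $u=u_0$;
- **P1.2** the closed loop is gradient-like and $\mathcal F$ has measure zero;
- **P1.3** the number of undesired orbits is minimal subject to P1.1 and P1.2. $\diamond$

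## III. Vertical Critical Points and Velocity Shears

In this section and the next, $Q$ is arbitrary and $n\ge3$. We fix the following data:

- a compact submanifold $M\subset Q$ whose components have dimension at most $n-2$;
- a set $\mathcal B\subset\mathsf TQ|_M$ that is an affine subbundle of rank less than $n$ over each component of $M$;
- a second-order field $X_0$ on $\mathsf TQ$, to be retained near $\mathcal B$.

For example, $\mathcal B$ may consist of rest states, velocity lifts of closed curves, or tangent bundles $\mathsf T\mathcal C$.

For $W:\mathsf TQ\to\mathbb R$, let $\Sigma(W)$ be the set where the derivative of $W$ along the fibers vanishes. At $x=(q,V)\in\Sigma(W)$, we have $dW_x=\pi^*p(x)$ for a covector $p(x)\in\mathsf T_q^*Q$. This is the generating-family construction of symplectic geometry. At such a state, every second-order field $X$ gives the same value
$$XW(x)=\ell(x):=\langle p(x),V\rangle .$$
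Feedback therefore cannot make $W$ decrease on the *defect*
$$\Delta(W)=\{x\in\Sigma(W)\setminus Z(W):\ell(x)\ge0\}.$$
We omit $W$ when it is clear, and write $\Sigma_q=\Sigma\cap\mathsf T_qQ$.

**Definition 1** (Admissible function). The function $W$ is *admissible* if

- **A1** $Z(W)\subset\mathcal B$, and $X_0W<0$ on $N\setminus Z(W)$ for some open $N\supset\mathcal B$;
- **A2** the restriction of $\pi$ to $\Sigma(W)$ is proper;
- **A3** $\Delta(W)$ is relatively compact.

A *deformation* of $W$ is a function $W\circ\Phi$, where $\Phi$ is the end map of a compactly supported isotopy fixing $Z(W)$ pointwise. $\bullet$

By A1 the defect is closed, so A3 makes it compact. For compact $Q$, A2 and A3 say only that $\Sigma(W)$ is compact. A deformation has the same critical set as $W$ and agrees with $W$ outside a compact set. In particular, it inherits A2 and A3.

The defect is the only obstacle to feedback design. This is the principle of Artstein [10], which we use in the following form.

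**Lemma 1** (Feedback from a function without defect). *Let $W$ be admissible with $\Delta(W)=\emptyset$. Let $N_0$ be a closed subset of $\mathsf TQ$ contained in the open set $O=Z\cup\{X_0W<0\}$. Then some second-order field $X$ equals $X_0$ on $N_0$ and satisfies $XW<0$ outside $Z$.*

*Proof.* Since the defect is empty, $\Sigma\subset O$. Choose $\chi:\mathsf TQ\to[0,1]$ equal to $0$ near $\Sigma\cup N_0$ and to $1$ outside $O$. Let $G$ be the fiberwise gradient of $W$ for some metric, and set
$$X=X_0-\chi\,\frac{1+(X_0W)^2}{\|G\|^2}\,G .$$
This field is smooth and second order. Moreover, $XW=X_0W-\chi\,(1+(X_0W)^2)$ is negative outside $Z$. ∎

To remove the defect, we relabel velocities. If $\Theta$ is a diffeomorphism with $\pi\circ\Theta=\pi$, the chain rule gives
$$\Sigma(W\circ\Theta^{-1})=\Theta(\Sigma(W)),\qquad p_{W\circ\Theta^{-1}}(\Theta(x))=p_W(x). \tag{3}$$
Thus $\Theta$ changes $V$ while leaving $p$ unchanged. The difficulty is that points of the same fiber may need to move in conflicting directions, while $\Theta$ must remain injective.

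Every point of $Q$ lies in an *adapted chart* $\mathcal O$. By this we mean that $M\cap\mathcal O$ is empty or a coordinate slice of dimension $d\le n-2$, and that there are affine fiber coordinates $V=b(q)+\sum_i\xi_ie_i(q)$ in which
$$\mathcal B_q=\{\xi_1=\dots=\xi_\rho=0\}\quad\text{for }q\in M\cap\mathcal O,$$
with $\rho\ge1$. Put $p_i=\langle p,e_i\rangle$. A *shear* is a map
$$\xi_i\mapsto\xi_i+g_i(q,\xi_1,\dots,\xi_{i-1}),\qquad i=1,\dots,n .$$
It is a diffeomorphism for every $g$. By (3), it removes the defect over $q$ precisely when
$$\ell_g:=\ell+\sum_{i=1}^np_i\,g_i<0\quad\text{on }\Sigma_q\setminus Z. \tag{4}$$
These inequalities are affine in $g$, so their solvability can be studied by duality.

**Definition 2** (Balanced sets). The *prefix* of length $i$ of a state is $(\xi_1,\dots,\xi_i)$, for $0\le i\le n$. Over $q\notin M$, all prefixes are called *free*. Over $q\in M$, a prefix is free if it has a nonzero entry.

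A nonempty finite set $A\subset\Sigma_q\setminus\mathcal B$ is *balanced* if there are weights $\mu(x)>0$ such that
$$\sum_{x\in A\text{ with prefix }a}\mu(x)\,p_i(x)=0 \tag{5}$$
for each $i\in\{1,\dots,n\}$ and each free prefix $a$ of length $i-1$.

A point of $\Sigma_q\setminus\mathcal B$ is *special* if it has $\xi_1=0$, or has $p_2=0$, or shares its value of $\xi_1$ with another point of $\Sigma_q\setminus\mathcal B$. We call $W$ *generic at $q$* if there are finitely many special points over $q$ and no set of them is balanced. $\bullet$

The next proof combines Moser's path method [11] with a finite-dimensional form of multijet transversality [12].

**Proposition 2** (Genericity in every fiber). *Let $W$ be admissible, with no defect over a closed set $Q_0\subset Q$. Let $K$ be a compact subset of an adapted chart $\mathcal O$. Then $W$ has an admissible deformation that has no defect over $Q_0$ and is generic at every $q\in K$.*

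*Proof. Step 1: a family of deformations.* Patch $X_0$ with a negative gradient of $W$ to obtain a field $\Xi$ that equals $X_0$ on an open set $N'\supset\mathcal B$ and satisfies $\eta:=\Xi W<0$ outside $Z$. Choose $\beta\ge0$ with compact support in $\pi^{-1}(\mathcal O)$ and positive on the compact set $\Sigma\cap\pi^{-1}(K)$. Let $\mathcal P$ be the space of polynomials in $(q,\xi)$ of degree at most $10n$, and set
$$W_f=W+\beta\eta^2f,\qquad f\in\mathcal P .$$
Then $\Xi W_{tf}=\eta\,(1+t\theta_f)$, where
$$\theta_f=2(\Xi\eta)\beta f+\eta\,\Xi(\beta f).$$
For small $f$ we have $|\theta_f|<1$. The time-dependent field
$$-\frac{\beta\eta f}{1+t\theta_f}\,\Xi,\qquad 0\le t\le1,$$
is then smooth, has compact support and vanishes on $Z$. Applied to $W_{tf}$, it gives $-\partial_tW_{tf}$. Its flow $\psi_t$ therefore satisfies $W_{tf}\circ\psi_t=W$, so $W_f$ is a deformation of $W$. It is admissible because $X_0W_f=\eta(1+\theta_f)$ on $N'$.

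At each point of the compact set $(\operatorname{supp}\beta\cap\pi^{-1}(Q_0))\setminus N'$, either the fiber derivative of $W$ is nonzero or $X_0W<0$. This persists for small $f$, so $W_f$ has no defect over $Q_0$.

Where $\beta=0$, we also have $d\beta=0$, and hence $dW_f=dW$. Consequently, all points of $\Sigma(W_f)\setminus\mathcal B$ over $K$ lie in the open set $D=\{\beta>0\}\setminus\mathcal B$.

*Step 2: an avoidance principle.* For $k\le5n$, consider the map
$$(x^1,\dots,x^k,f)\mapsto\big(dW_f(x^1),\dots,dW_f(x^k)\big)\in(\mathsf T^*D)^k$$
on tuples of distinct points of $D$. A polynomial of degree at most $2k-1$ can vanish at $k$ distinct points and have arbitrary differentials there. Since $\beta\eta^2>0$ on $D$, the map is a submersion.

Its source has dimension $2nk+\dim\mathcal P$, and its target has dimension $4nk$. The preimage of a submanifold of dimension less than $2nk$ thus has dimension less than $\dim\mathcal P$, and projects to a null set in $\mathcal P$. For almost every $f$, such a submanifold is therefore avoided. The same holds for a set that is semialgebraic in coordinates and has dimension less than $2nk$, since it is a finite union of such submanifolds.

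*Step 3: the dimension count.* Use coordinates $(q,\xi,p,r)$ on $\mathsf T^*D$. Here $r_i$ is the value of a covector on $\partial/\partial\xi_i$, and $p_i$ is its value on the lift of $e_i$ with $\xi$ held constant. The $k$-tuples with a common $q$ and with $r=0$ form a set of dimension $n+2nk$. Imposing $n+1$ independent linear equations lowers this to $2nk-1$.

For almost every $f$, therefore, no set $\Sigma_q(W_f)\setminus\mathcal B$ with $q\in K$ contains

- $n+1$ points with $\xi_1=0$;
- $n+1$ points with $p_2=0$; or
- $n+1$ disjoint pairs, each with a common value of $\xi_1$.

The last exclusion leaves at most $3n$ points that share their value of $\xi_1$. Each fiber over $K$ thus has at most $5n$ special points.

It remains to exclude balanced sets of size $k\le5n$. Fix one of the finitely many patterns recording which prefixes coincide and which are free. Let $m_i$ be the number of distinct free prefixes of length $i$. The points are distinct and lie outside $\mathcal B$, so $m_n=k$.

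The coordinates $\xi$ are determined by the last entries of the free prefixes, which gives $m_1+\dots+m_n$ parameters. The weights, normalized to sum to one, give $k-1$ parameters. The $nk$ components of $p$ satisfy the $m_0+\dots+m_{n-1}$ equations (5), which are independent because they involve disjoint sets of variables. Apart from $q$, the total is
$$nk+2k-1-m_0 .$$
Outside $M$, we have $m_0=1$ and $q$ contributes $n$ parameters. Over $M$, we have $m_0=0$ and $q$ contributes at most $n-2$. After the weights are forgotten, the balanced tuples therefore lie in semialgebraic sets of dimension at most
$$2nk-(n-2)(k-1)\qquad\text{and}\qquad 2nk-(n-2)(k-1)-1, \tag{6}$$
respectively.

Since $n\ge3$, Step 2 excludes every case except $k=1$ with $q\notin M$. In that case (5) says $p(x)=0$, which is impossible because $Z\subset\mathcal B$. Almost every small $f$ now has all the required properties. ∎

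**Proposition 3** (Local removal of the defect). *Let $W$ be admissible and generic at $q_0\in\mathcal O$. Then there are a neighborhood $O$ of $q_0$ and a shear $g$ over $O$ that vanishes near $\mathcal B$ and satisfies (4) for all $q\in O$.*

*Proof.* We take $g$ independent of $q$. Let $A$ be the set of special points over $q_0$. Assign an unknown $\gamma(a)$ to each free prefix $a$ of length less than $n$ occurring in $A$, and put $\gamma(a)=0$ if $a$ is not free. Define
$$(L\gamma)(x)=\sum_ip_i(x)\,\gamma\big(\xi_1(x),\dots,\xi_{i-1}(x)\big),\qquad x\in A .$$
By Gordan's theorem, either $L\gamma<0$ componentwise for some $\gamma$, or $\mu^TL=0$ for some nonzero $\mu\ge0$. In the second case the support of $\mu$ would be balanced, so the first case holds. After scaling $\gamma$, we have $\ell+L\gamma<0$ on $A$.

Interpolate these values by functions $g_i$ supported in small balls about the free prefixes of length $i-1$. If $q_0\in M$, none of these prefixes is a prefix of a point of $\mathcal B_{q_0}$. In that case we choose the balls so small that $g$ vanishes near $\{\xi_1=\dots=\xi_\rho=0\}$.

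Next consider
$$A'=\{x\in\Sigma_{q_0}\setminus\mathcal B:\ell_g(x)\ge0\}.$$
Near $\mathcal B$ we have $\ell_g=X_0W<0$ on $\Sigma\setminus Z$, so $A'$ is compact. It contains no special point. Hence each $x\in A'$ has $\xi_1(x)\ne0$ and $p_2(x)\neq0$, and is the only point of the compact set $\Sigma_{q_0}$ with its value of $\xi_1$.

It follows that there is an open interval $I_x$ containing $\xi_1(x)$ but not $0$ such that $p_2$ has a constant strict sign on $\Sigma_{q_0}\cap\{\xi_1\in I_x\}$. Take a bump function of the opposite sign, supported in $I_x$ and nonzero at $\xi_1(x)$. A finite sum $\varphi$ of these functions satisfies $p_2\,\varphi(\xi_1)\le0$ on $\Sigma_{q_0}$, with strict inequality on $A'$. Add a large multiple of $\varphi(\xi_1)$ to $g_2$. Then $\ell_g<0$ on all of $\Sigma_{q_0}\setminus\mathcal B$, and the vanishing of $g$ near $\mathcal B_{q_0}$ is retained.

Suppose that (4) fails at points $x_j$ with $\pi(x_j)\to q_0$. By A2, a subsequence converges to some $x\in\Sigma_{q_0}$. If $x\notin\mathcal B$, continuity contradicts $\ell_g(x)<0$. If $x\in\mathcal B$, then eventually $g(x_j)=0$ and $x_j\in N\setminus Z$, which contradicts A1. Thus (4) holds over a neighborhood $O$ of $q_0$. When $q_0\notin M$, we choose $O$ disjoint from $M$. ∎

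## IV. Global Extension of Local Feedback

Since (4) is convex in $g$, the local shears can be patched. This gives the main general result.

**Theorem 4** (Feedback extension). *Let $n\ge3$, and let $M$, $\mathcal B$ and $X_0$ be as in Section III. Every admissible function $W$ has an admissible deformation $\widetilde W$ with empty defect. Consequently, there is a second-order field $X$ on $\mathsf TQ$ such that*
$$X=X_0\ \text{ near }\mathcal B,\qquad X\widetilde W<0\ \text{ outside }Z(W).$$

*Proof.* Cover the compact set $\pi(\Delta(W))$ by the interiors of compact sets $K_1,\dots,K_m$, each contained in an adapted chart. Let $Q_0$ be the complement of the union of these interiors, and put $Q_j=Q_{j-1}\cup K_j$. Then $Q_m=Q$.

Suppose that the current function, again denoted $W$, is admissible and has no defect over $Q_{j-1}$. By Proposition 2, we may also assume that it is generic at every point of $K_j$. Proposition 3 gives open sets $O_1,\dots,O_l$ covering $K_j$ and shears $g^1,\dots,g^l$ over them. We may take the $O_a$ relatively compact in the chart of $K_j$.

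Choose a partition of unity on $Q$ subordinate to the cover
$$O_1,\ \dots,\ O_l,\qquad Q\setminus\pi(\Delta(W)),\qquad Q\setminus Q_j .$$
Assign the zero shear to the last two sets, and let $g$ be the resulting convex combination. Over a point of $Q_j$, each shear with positive weight satisfies (4), and hence so does $g$. Also, $g$ vanishes near $\mathcal B$ and is supported over a compact subset of the chart.

The shears $\xi\mapsto\xi+tg$, $0\le t\le1$, form a fiber-preserving isotopy that is stationary near $\mathcal B$. By A2, the points of $\Sigma$ that move sweep out a relatively compact set. Cut off the generating vertical field outside a neighborhood of its closure. The resulting isotopy has compact support and is stationary near $\mathcal B$, and its end map $\Theta$ agrees with the shear on $\Sigma$.

By (3), $W\circ\Theta^{-1}$ is an admissible deformation with no defect over $Q_j$. After $m$ steps we obtain $\widetilde W$, and Lemma 1 gives $X$. ∎

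Elementary functions are the natural Lyapunov functions of Morse–Smale flows [13]. The next result realizes them by feedback with no restriction on the number, indices or values of the critical components.

**Corollary 5** (Realization of Morse–Bott functions). *Let $Q$ be closed with $n\ge3$. Let $W:\mathsf TQ\to\mathbb R$ be elementary with $\Sigma(W)$ compact, as is the case if $W$ equals the kinetic energy outside a compact set. Then there are a compactly supported diffeomorphism $\Phi$ isotopic to the identity and a second-order field $X$ such that $X(W\circ\Phi)<0$ outside $Z(W\circ\Phi)$. Each component of this critical set is a hyperbolic equilibrium or periodic orbit of $X$ with the same index.*

*Proof.* We first build local models. For $a=0,1,2$, respectively, consider
$$\ddot y=-y-\dot y,\qquad \ddot y=y,\qquad \ddot y=-y+\dot y,$$
together with the forms
$$H_0=y^2+y\dot y+\dot y^2,\qquad H_1=-y\dot y,\qquad H_2=-y^2+y\dot y-\dot y^2 .$$
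Both the equation and $H_a$ have index $a$, and $\dot H_a$ is negative definite. Products of $n$ such equations model equilibria of every index from $0$ to $2n$.

For each critical circle, choose an embedded closed curve in $Q$ homotopic to its projection. Since $n\ge3$, these curves can be taken disjoint. Each has tubular coordinates $(\theta,y_1,\dots,y_{n-1})$ in which one circuit reverses $y_1$, reverses or preserves $y_2$ as the normal bundle requires, and preserves the other $y_i$. Impose one of the three equations on each $y_i$, and impose $\ddot\theta=\mp(\dot\theta-1)$. The equations and the model function
$$\pm(\dot\theta-1)^2+\sum_iH_{a_i}(y_i,\dot y_i)$$
are well defined on the tube.

Taking all $a_i$ even gives every index from $0$ to $2n-1$, with orientable negative bundle. Taking only $a_1$ odd gives every index from $1$ to $2n-2$, with nonorientable negative bundle. These are all the possibilities, because the manifold $\mathsf TQ$ is orientable.

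Choose disjoint models with the indices and orientability types of the critical components of $W$. An ambient isotopy moves these components onto the model orbits. The normal Hessian of $W$ is then homotopic to that of the model through nondegenerate forms. At a point, this holds because the forms of a given index are connected. Along a circle, the forms of index $j$ retract onto the Grassmannian of $j$-planes in $\mathbb R^{2n-1}$, whose loops are classified by orientability.

Given such a homotopy $\mathsf H_t$, the equation $\dot{\mathsf a}_t=-\frac12\mathsf H_t^{-1}\dot{\mathsf H}_t\mathsf a_t$, with $\mathsf a_0=I$, defines automorphisms of the normal bundle with $\mathsf a_t^*\mathsf H_t=\mathsf H_0$. Cutting off their generator gives an ambient isotopy after which the two Hessians agree.

Now $W$ differs from each model function by a constant and terms of third order in the distance to the orbit. Hence $W$ strictly decreases along the model field near, but off, that orbit. Extend the models to a second-order field $X_0$, and apply Theorem 4 with $\mathcal B=Z(W)$ and $M=\pi(\mathcal B)$. ∎

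## V. Almost-Global Stabilization and Tangential Progression

We return to $Q=\mathsf{SO}(3)$. The next result transfers a good design from one curve to every curve in its homotopy class.

**Proposition 6** (Independence of knot type). *Let $U:Q\to\mathbb R$ be elementary, with critical components $L_0,\dots,L_m$. Suppose that $L_0$ is a circle of index $0$ freely homotopic to $\mathcal C$. Then there is a gradient-like second-order field satisfying P1.1 for some $\delta>0$, with exactly $m$ undesired orbits $\Gamma_1,\dots,\Gamma_m$. Each $\Gamma_j$ is hyperbolic and has the dimension and index of $L_j$.*

*Proof.* Put $L'=L_1\cup\dots\cup L_m$. After a generic left translation and the addition of a constant, we may assume that $L'\cap\mathcal C=\emptyset$ and $U(L_0)=0$.

*Step 1: unknotting in $Q\times\mathbb R$.* By general position, a homotopy from $\mathcal C\times\{0\}$ to $L_0\times\{0\}$ in this four-manifold can be made to miss $L'\times\{0\}$. Hence some diffeomorphism $H$, compactly supported away from $L'\times\{0\}$, maps the first circle onto the second. With $s$ the coordinate on $\mathbb R$, set
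$$w_1=\big(U+\tfrac12s^2\big)\circ H,\qquad w_0=\tfrac\kappa2\|\nu\|^2+\tfrac12s^2,\qquad \kappa=k_p+\tfrac14k_d^2 .$$
Both functions have a normally nondegenerate local minimum $0$ along $\mathcal C\times\{0\}$.

Put $r^2=\|\nu\|^2+s^2$. There are $c,C,r_0>0$ such that $r\partial_rw_i\ge cr^2$ and $|w_0-w_1|\le Cr^2$ for $r\le r_0$. Since $\int_0^{r_0}dr/r$ diverges, there is a cutoff $\chi(r)\in[0,1]$, equal to $1$ near $0$ and to $0$ near $r_0$, with $|r\chi'|<c/C$. Then $w=\chi w_0+(1-\chi)w_1$ satisfies $r\partial_rw>0$ for $0<r\le r_0$.

Extend $w$ by $w_1$. Its critical set is $(\mathcal C\cup L')\times\{0\}$. It equals $w_0$ near $\mathcal C\times\{0\}$, and it equals $U+\frac12s^2$ both near $L'\times\{0\}$ and outside a compact set.

*Step 2: using a velocity component as $s$.* Choose a Riemannian metric $h$ on $Q$ with $|V|_h=\|\mathscr D_RV\|$ near $\mathcal C$. Let $E$ be a unit normal field along $\mathcal C$. Choose an $h$-unit field $e$ on $Q$ that equals $\mathscr D_R^{-1}(0,E(P(R)))$ near $\mathcal C$. This is possible because $Q$ is parallelizable and every map from a solid torus to $\mathbb S^2$ is null-homotopic.

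Choose a vector field $Y$ on $Q$ with
$$Y=\mathscr D_R^{-1}\big(\sigma_{\rm ref}T,-\tfrac{k_d}2\nu\big)\ \text{ near }\mathcal C,\qquad Y=\epsilon T'-\operatorname{grad}_hU\ \text{ near }L'.$$
Here $T'$ is nonzero and tangent along the circles of $L'$, and vanishes near its isolated points. The function $T'U$ vanishes to second order on $L'$. For small $\epsilon>0$, we therefore have $YU\le-\frac12|\operatorname{grad}_hU|_h^2$ near $L'$.

Set $\zeta=V-Y(R)$ and $s=h(\zeta,e)$, and define
$$W(R,V)=w(R,s)+\tfrac12|\zeta-se|_h^2 . \tag{7}$$
This function is proper and bounded below. The set $\Sigma(W)=\{\zeta=se,\ \partial_sw=0\}$ is compact, and $p=d_Rw$ on it. Thus
$$Z(W)=\Gamma\cup\Gamma_1\cup\dots\cup\Gamma_m,\qquad\Gamma_j=\{(R,Y(R)):R\in L_j\}.$$

*Step 3: the local dynamics.* Near $\mathcal C$, we have $s=\langle v^\perp+\frac{k_d}2\nu,E\rangle$, which does not involve $\sigma$. For small $\delta_0$, it follows that on all of $\overline{\mathcal S_{\delta_0}}$,
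$$W=\tfrac\kappa2\|\nu\|^2+\tfrac12(\sigma-\sigma_{\rm ref})^2+\tfrac12\big\|v^\perp+\tfrac{k_d}2\nu\big\|^2 .$$
Let $X_0$ be given there by (2) with $u=u_0$. The choice of $\kappa$ cancels the cross terms, leaving
$$X_0W=-k_\parallel(\sigma-\sigma_{\rm ref})^2-\tfrac{k_d}2\big(\|v^\perp\|^2+k_p\|\nu\|^2\big). \tag{8}$$
Near $\Gamma_j$, we have $W=U+\frac12|\zeta|_h^2$. Define $X_0$ there by the second-order equation $\nabla_t^h\zeta=-\zeta-\operatorname{grad}_hU$. Then $\Gamma_j$ is an orbit, and
$$X_0W=YU-|\zeta|_h^2\le-\tfrac12|\operatorname{grad}_hU|_h^2-|\zeta|_h^2 . \tag{9}$$

Let $\mathsf H$ be the normal Hessian of $W$ at a point of $\Gamma_j$; it has the index of $L_j$. Let $\Pi$ be the linearized return map, or the linearized time-one map at an equilibrium. By (9), $\mathsf H(\Pi y)<\mathsf H(y)$ for $y\neq0$. This excludes eigenvalues of modulus one. Iterating shows that $\mathsf H$ is positive on the stable subspace and negative on the unstable one. Hence $\Gamma_j$ is hyperbolic with the index of $L_j$.

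*Step 4: extension.* Extend $X_0$ to a second-order field on $\mathsf TQ$. By (8) and (9), $W$ is admissible for
$$M=\mathcal C\cup L',\qquad\mathcal B=\mathsf T\mathcal C\cup\Gamma_1\cup\dots\cup\Gamma_m .$$
Theorem 4 gives a deformation $\widetilde W$ without defect, equal to $W$ outside a compact set $K$.

The open set $O=Z\cup\{X_0\widetilde W<0\}$ contains $\mathcal B$. By (8), it also contains $\overline{\mathcal S_{\delta_0}}\setminus K$. The compact sets $\overline{\mathcal S_\delta}\cap K$ decrease to $\mathsf T\mathcal C\cap K$ as $\delta\to0$, so $\overline{\mathcal S_\delta}\subset O$ for small $\delta$. Apply Lemma 1 with $N_0$ the union of $\overline{\mathcal S_\delta}$ and small closed neighborhoods of the $\Gamma_j$. Since $\widetilde W$ is proper and bounded below, the resulting field has the stated properties. ∎

The tangential freedom of the local law survives the extension.

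**Corollary 7** (Free tangential dynamics). *Take any feedback satisfying P1.1 and P1.2, with failure set $\mathcal F$. Let $u(t,q,\sigma)$ be smooth, with $q\in\mathcal C$ and $|u|\le c(t)(1+|\sigma|)$ for a continuous $c$. The feedback can be modified inside $\mathcal S_\delta$ so that every solution starting outside $\mathcal F$ is forward complete and, after a finite time, obeys (2) with input $u$.*

*Proof.* Replace $u_0$ by $u_0+\chi(\mathcal E_\perp)(u-u_0)$, where $\chi$ equals $1$ near $0$ and has compact support in $[0,k_p\delta^2/2)$. The field outside $\mathcal S_\delta$ is unchanged, so every solution starting outside $\mathcal F$ still enters $\mathcal S_\delta$. The transverse equations are unchanged there, and the growth bound prevents finite escape of $\sigma$. Thus $\mathcal E_\perp\to0$, and eventually $\chi=1$. ∎

## VI. Closed-Form Models and Optimality

Since $\pi_1(\mathsf{SO}(3))=\mathbb Z_2$, two functions suffice to treat all paths. Identify $\mathsf{SO}(3)$ with $\mathbb S^3/\{\pm1\}$, where $\mathbb S^3\subset\mathbb C^2$, and fix a unit vector $b\in\mathbb R^3$.

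**Lemma 8** (Two model potentials). *The functions*
$$U_1(R)=1-b^TRb,\qquad U_2(z_1,z_2)=|z_1|^2-2\operatorname{Re}\big(z_1^2\bar z_2^{\,4}\big)$$
*are elementary on $\mathsf{SO}(3)$. The critical set of $U_1$ consists of a noncontractible circle of index $0$ and a circle of index $2$. That of $U_2$ consists of a contractible circle of index $0$ and two circles of indices $1$ and $2$.*

*Proof.* The function $U_1$ is the pullback of a height function by the fibration $R\mapsto Rb$ over $\mathbb S^2$. Its fibers are full turns about an axis, and so are noncontractible.

The function $U_2$ is even and descends to $\mathsf{SO}(3)$. Near $\{z_2=0\}$ it equals $1-|z_2|^2+O(|z_2|^4)$, which gives a circle of index $2$. Near $\{z_1=0\}$ its quadratic part is $|z_1|^2-2\operatorname{Re}(z_1^2e^{-4i\arg z_2})$. This form has eigenvalues $-1$ and $3$, which gives a circle of index $1$.

Elsewhere, $t=|z_1|^2$ and $\psi=2\arg z_1-4\arg z_2$ define a submersion onto $(0,1)\times\mathbb S^1$, and
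$$U_2=t-2t(1-t)^2\cos\psi .$$
Critical points satisfy $\sin\psi=0$ and $2(1-t)(1-3t)\cos\psi=1$. Since $(1-t)(1-3t)\ge-\frac13$, the only solution is $\psi=0$ with $t=(4-\sqrt{10})/6$. The Hessian there is diagonal, with positive entries $8-12t$ and $2t(1-t)^2$.

In $\mathbb S^3$, this solution consists of the two circles on which $\arg z_1-2\arg z_2$ equals $0$ or $\pi$. The antipodal map exchanges them. Their image is thus a single circle that lifts to a closed loop, and so is contractible. ∎

The matching lower bounds follow from the classical cup-length argument. They hold for all vector fields, second order or not.

**Proposition 9** (Lower bounds). *Let $X$ be a vector field on $\mathsf{TSO}(3)$ for which $\Gamma$ is an asymptotically stable orbit.*

1. *The set $\mathcal F$ is not contained in a countable union of submanifolds of codimension at least three. If $\mathcal C$ is contractible, the same holds with codimension at least two.*
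2. *If $X$ is gradient-like, it has at least one undesired orbit, and at least two if $\mathcal C$ is contractible.*

*Proof.* Identify $Q=\mathbb{RP}^3$ with the zero section, so that $H^*(\mathsf TQ;\mathbb Z_2)=\mathbb Z_2[\alpha]/(\alpha^4)$. Every compact subset of the basin has a neighborhood that the flow carries into a tubular neighborhood of $\Gamma$. On it, $\alpha^2$ restricts to zero. If $\mathcal C$ is contractible, so does $\alpha$.

A projective plane in $Q$ carries $\alpha^2$, and can be perturbed off any countable union of submanifolds of codimension at least three. A projective line carries $\alpha$, and the same holds for it with codimension at least two. This proves the first assertion. In particular $\mathcal F\neq\emptyset$, so a gradient-like field has an undesired orbit.

Suppose that $\mathcal C$ is contractible and that $X$ is gradient-like, with Lyapunov function $W$ and a single undesired orbit $\Lambda$. All solutions in the closed set $\mathcal F$ converge to $\Lambda$, so $W>W(\Lambda)$ on $\mathcal F\setminus\Lambda$. The forward-invariant sets
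$$\mathcal F\cap\{W<W(\Lambda)+\epsilon\},\qquad\epsilon>0, \tag{10}$$
therefore form a base of neighborhoods of $\Lambda$ in $\mathcal F$.

By compactness, the flow carries an open neighborhood $O_1\subset Q$ of $\mathcal F\cap Q$ into a tubular neighborhood of $\Lambda$. Hence $\alpha^2|_{O_1}=0$. The compact set $Q\setminus O_1$ lies in the basin, so it has an open neighborhood $O_2\subset Q$ with $\alpha|_{O_2}=0$. The relative cup product gives $\alpha^3=0$ on $O_1\cup O_2=Q$, a contradiction. ∎

**Theorem 10** (Optimal almost-global path following). *Problem 1 has a solution for every smooth embedded closed curve $\mathcal C\subset\mathsf{SO}(3)$, every inertia matrix, all positive gains and every $\sigma_{\rm ref}\ne0$. It can be chosen without equilibria and with the following properties.*

1. *If $\mathcal C$ is not contractible, there is exactly one undesired orbit. It is periodic and hyperbolic, and $\mathcal F$ is its stable manifold, a properly embedded submanifold of codimension two.*
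2. *If $\mathcal C$ is contractible, there are exactly two undesired orbits. They are periodic and hyperbolic, and $\mathcal F$ is the union of their stable manifolds, of codimensions one and two.*

*In both cases the codimension of $\mathcal F$ is maximal in the sense of Proposition 9.*

*Proof.* Apply Proposition 6 with $U_1$ or $U_2$, according to the homotopy class of $\mathcal C$. Every solution converges to $\Gamma$ or to some $\Gamma_j$, so $\mathcal F$ is the union of the stable manifolds of the $\Gamma_j$. Their codimensions are the positive indices listed in Lemma 8, which gives P1.2.

In the first case, the sets (10) show that $\mathcal F$ coincides near $\Gamma_1$ with the local stable manifold. Transporting this description by the flow shows that the closed set $\mathcal F$ is embedded. Proposition 9 gives P1.3 and the last assertion. ∎

For comparison, classical handle theory shows that first-order designs admit no such bound. Let $\mathcal C_k$ be the noncontractible path obtained by tying $k$ small trefoil knots in a fiber.

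**Proposition 11** (Comparison with guiding vector fields). *A Morse–Smale vector field on $\mathsf{SO}(3)$ with $\mathcal C_k$ as an attracting periodic orbit has more than $k/2$ other equilibria and periodic orbits.*

*Proof.* Let $m$ be their number. Each periodic orbit among them can be replaced locally by two equilibria of consecutive indices [14]. The reversed flow then gives a handle decomposition of the exterior of $\mathcal C_k$ with at most $m$ handles of index one. The fundamental group of the exterior is therefore generated by $m$ elements, and its subgroups of index two by fewer than $2m$.

The preimage of $\mathcal C_k$ in $\mathbb S^3$ is a connected sum of $2k$ trefoils, and its knot group is such a subgroup. The Fox three-colorings of this knot give $3^{2k+1}$ homomorphisms to the symmetric group on three letters. Hence $6^{2m}>3^{2k+1}$, which implies $m>k/2$. ∎

Any torque law that makes the graph of such a field invariant, as in [6], inherits all of these orbits. Theorem 10 follows every $\mathcal C_k$ with one.

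*Remark 1* (Knotted paths in space). The construction of (2) and the proof of Proposition 6 apply equally to a fully actuated point mass in $\mathbb R^3$. Take $U=(x^2+y^2-1)^2+z^2$, and choose $Y=-\operatorname{grad}_hU$ outside a compact set. Over the complement of a large ball, $\Sigma$ is then the graph of $Y$ and $\ell<0$, so A2 and A3 hold. Every embedded closed curve in $\mathbb R^3$ can thus be followed almost globally with one undesired orbit, a hyperbolic equilibrium of index two. $\lozenge$

## VII. Conclusions

For a fully actuated rigid body, the least number of undesired orbits in a gradient-like path-following design depends only on whether the path is contractible. The minimum is attained by a smooth static feedback that retains exact tangential–transverse decoupling near the lifted path. The underlying extension theorem applies to fully actuated systems with at least three degrees of freedom, and reduces their global design to the construction of an admissible function.

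The proof gives no bound on the torque or on the size of $\delta$. It prescribes the recurrent orbits and a Lyapunov function up to diffeomorphism, but not the connecting orbits. The count (6) degenerates for $n=2$, and we make no claim in that case.
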